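# Lifelong Optimization in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In lifelong optimization, $K$ tasks with $T$ steps in total share one representation, while each task has its own predictor. For $H$ predictors and bounded losses that are convex in the representation, Wu, Wang and Lu obtained regret $O(\Lambda\sqrt T+\sqrt{KT\log H})$, where $\Lambda$ is the Lipschitz constant times the diameter. Their algorithm takes time $H^K$. We study what can be achieved in polynomial time, given linear optimization over the representations.

For losses of bounded width, which include linear losses and Lipschitz functions of bounded linear predictions, one algorithm has regret $O(\sqrt q\,H^{1/q}\sqrt{KT})$ for every even $q$ with $K\ge(\Lambda\log T)^q$. Under a hypothesis on refuting random constraint satisfaction problems, the best of these bounds, capped at $T$, is optimal up to an absolute constant. This holds for fixed $H$, polynomially bounded $T$, and $K=\Lambda^\alpha$ with $\alpha>2$ not an even integer. Thus the price of efficiency falls in discrete steps as tasks accumulate. For arbitrary bounded convex losses we obtain weaker bounds, including regret $\varepsilon T$ at the optimal average task length $O(\varepsilon^{-2}\log H)$, once $T\ge(2\Lambda)^{O(\varepsilon^{-1}\log H)}$.

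## 1 Introduction

A learner that meets many related tasks should not have to learn their common part again and again. This is the premise of lifelong learning (Thrun and Pratt, 1998; Baxter, 2000). The common part is usually modeled as a large representation, on top of which each task builds a small predictor. Alquier et al. (2017) studied this model when both the tasks and their data arrive online. Wu et al. (2019) then formulated lifelong optimization, in which all steps count equally, and showed that with full information the representation has to be paid for only once.

For finitely many representations, their algorithm maintains a learner for each one. Representations are more often described by many real parameters, and the simplest such case has losses convex in the representation and a finite set of $H$ predictors. Let $\Lambda$ be the Lipschitz constant times the diameter, so that $\Lambda^2$ plays the role of a dimension. Here Wu et al. obtain regret $O(\Lambda\sqrt T+\sqrt{KT\log H})$, in time proportional to $H^K$. The only polynomial-time guarantee we know in this generality comes from restarting in each task, which costs $\Lambda\sqrt{KT}$. This leaves open whether the benefit of lifelong learning is available to an efficient learner.

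Efficient algorithms are known for particular kinds of sharing, such as a common initialization, regularizer or linear feature map (Khodak et al., 2019; Denevi et al., 2019; Bullins et al., 2019). Closer to our problem are semidefinite relaxations for online prediction (Hazan et al., 2012; Christiano, 2014). For online local learning, Awasthi et al. (2015) showed that efficient algorithms pay the square root of the number of labels, assuming that planted clique is hard. Herbster et al. (2020) used matrix multiplicative weights to obtain long-term memory, in the sense of Bousquet and Warmuth (2002), for kernel classification with the zero-one loss. These are the closest precedents for our bounds with a $\sqrt H$ factor. Assos et al. (2026) studied long-term memory in online convex optimization. They found a computational gap for exp-concave losses, and noted that for convex losses the optimal dependence on the number of switches is attained efficiently. Our question is whether each switch must also pay for $\Lambda$.

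A different line of work shows, for stochastic data, that higher moments help to isolate a small fraction of the data at the cost of more samples. Examples are list-decodable estimation (Diakonikolas et al., 2018; Kothari et al., 2018) and meta-learning of mixed regressions (Kong et al., 2020). We show that a trade-off of this kind governs adversarial lifelong optimization over an arbitrary convex set.

In Section 3, we consider losses whose linearizations vary by a bounded amount over the representations, which we call bounded width. We give one polynomial-time algorithm with regret
$$O\big(\sqrt q\,H^{1/q}\sqrt{KT}\big)\qquad\text{for every even }q\text{ with }K\ge(\Lambda\log T)^q .$$
Its main component is an algorithm for ordinary online convex optimization that controls all even moments of its regrets on intervals. We then prove a matching lower bound for linear losses, assuming that random conjunctions are hard to refute below the sum-of-squares threshold. For fixed $H$, polynomially bounded $T$ and $K=\Lambda^\alpha$, with $\alpha>2$ not an even integer, the two bounds determine the optimal polynomial-time regret up to an absolute constant. For large $H$ and long enough tasks, its dependence on $H$ is $H^{1/2}$ when $2<\alpha<4$, then $H^{1/4}$ when $4<\alpha<6$, and so on down to the statistical rate $\sqrt{\log H}$.

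In Section 4, we turn to arbitrary bounded convex losses. For width $B$ we obtain regret $\tilde O(\Lambda\sqrt T+\sqrt{BKHT})$, and $B=\Lambda$ is always allowed. For constant $B$ and $H$, this matches the exponential-time bound up to a logarithmic factor, for any number of tasks. We also obtain regret $\varepsilon T$, with no condition on the width, when the average task length is at least a constant times $\varepsilon^{-2}\log H$ and $T\ge(2\Lambda)^{O(\varepsilon^{-1}\log H)}$. For small fixed $\varepsilon$, an exponent of order $\log H$ is necessary under the same hypothesis. We do not determine the exact polynomial-time regret for losses of large width.

## 2 Preliminaries

As an example, let the representation be a table $g\in[-1,1]^n$ of feature values. A predictor $h$ turns a data point into a vector $x_h$ with $\|x_h\|_1\le1$ and predicts $\langle x_h,g\rangle$. The loss is a convex $1$-Lipschitz function of the prediction. Learning $g$ can cost regret of order $\sqrt{nT}$, and we would like to pay this only once.

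Formally, the representations form a compact convex set $\mathcal G\subset\mathbb R^n$ of Euclidean diameter at most $R$. We translate it so that $0\in\mathcal G$. The predictors form a set $\mathcal H$ of size $H\ge2$. The $T\ge2$ iterations are divided into $K$ consecutive tasks, and $k(t)$ denotes the task of iteration $t$. In iteration $t$ we play $(g_t,h_t)$ and then see the loss function $\ell_t:\mathcal G\times\mathcal H\to[0,1]$. The losses are fixed in advance. Each $\ell_t(\cdot,h)$ is convex, with (sub)gradients of norm at most $D$. We write $\Lambda=DR$ and assume $\Lambda\ge1$. The regret is
$$\mathbb E\sum_t\ell_t(g_t,h_t)-\min_{g,\;h^*_1,\dots,h^*_K}\sum_t\ell_t\big(g,h^*_{k(t)}\big).\tag{1}$$
This is the setting of Theorem 3.5 of Wu et al. (2019). Unless stated otherwise, the parameters are known and we are told when each task starts.

The *width* of a vector $x$ is $\mathrm{wd}(x)=\max_{g,g'\in\mathcal G}\langle x,g-g'\rangle$. We say that the losses have width $B\ge1$ if all their gradients lie in
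$$\mathcal X=\{x:\ \|x\|\le D,\ \mathrm{wd}(x)\le B\}.$$
Linear losses have $B=1$, and the example above has $B=2$ while $\Lambda=2\sqrt n$. One can always take $B=\Lambda$.

An algorithm is *efficient* if it uses $\mathrm{poly}(n,H,T)$ arithmetic operations, evaluations of losses and gradients, and linear optimizations over $\mathcal G$. Our algorithms need only inverse-polynomial precision. The degree of the polynomial is an absolute constant, independent of $q$ and $\varepsilon$. Our upper bounds are trivial or vacuous when $\Lambda>T$, so we assume $\Lambda\le T$ in proving them.

Logarithms are natural, $z_+=\max\{z,0\}$, and $C$ denotes an absolute constant that may change between statements. The notation $\tilde O$ hides powers of $\log(HT)$. All proofs are in the appendix.

## 3 Bounded-Width Setting

A natural plan is to keep one representation learner for each predictor, and to choose among these $H$ learners within each task. With gradient descent as the learner, the usual guarantee is not enough. The learner for $h$ has small regret over all tasks together, but we need small regret over the unknown tasks in which $h$ is the right predictor. Large regret on those tasks can be hidden by negative regret on the others.

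We therefore design a learner whose regret is small on all but a few intervals, for every comparator. We give two tools in Subsection 3.1, build the learner in Subsection 3.2, add the predictors in Subsection 3.3, and give the lower bound in Subsection 3.4.

### 3.1 Steering the regret

We record the regret of one iteration against all comparators as a single vector. Let
$$u(g)=3D\,(R,g)\in\mathbb R^{n+1},\qquad\text{so that }\|u(g)\|\le5\Lambda .$$
The first lemma says that we can keep this vector from pointing along any direction $w$ of our choice. It is a constructive form of Blackwell's (1956) condition, in the response-based style of Bernstein and Shimkin (2015). We prove it in Appendix A.1.

**Lemma 3.1.** *Given $w\in\mathbb R^{n+1}$, one can compute in time $\mathrm{poly}(n,\Lambda,\|w\|)$ a point $\hat g\in\mathcal G$ and an affine map $v:\mathbb R^n\to\mathbb R^{n+1}$ such that, for all $x\in\mathcal X$ and $g\in\mathcal G$,*
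$$\|v(x)\|\le1,\qquad\langle w,v(x)\rangle\le1,\qquad\langle x,\hat g-g\rangle\le\langle v(x),u(g)\rangle\le3B .$$

When we play $\hat g$ and observe a convex loss $f:\mathcal G\to[0,1]$, we call $v=v(\nabla f(\hat g))$ the *regret vector*. Writing $b=3B$, convexity gives
$$-1\le f(\hat g)-f(g)\le\langle v,u(g)\rangle\le b\qquad\text{for all }g\in\mathcal G.\tag{2}$$

We choose the directions by matrix multiplicative weights with a second-order correction (Tsuda et al., 2005; Steinhardt and Liang, 2014). The effect is to enforce a martingale inequality on every sequence, as in Foster et al. (2018).

Suppose $N$ learners run in parallel. Before iteration $t$ we choose, based on the past, a linear map $\mathcal M_t$ from $(\mathbb R^{n+1})^N$ to symmetric matrices of a fixed size. We call it *$r$-bounded* if $\mathcal M_t(v_1,\dots,v_N)$ has spectral norm at most $1/2$ and rank at most $r$ whenever all $\|v_i\|\le1$. Starting from $X_0=0$, we define $w_1,\dots,w_N$ by the identity
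$$\sum_i\langle w_i,v_i\rangle=\operatorname{tr}\big(e^{X_{t-1}}\mathcal M_t(v_1,\dots,v_N)\big).$$
Learner $i$ applies Lemma 3.1 to $w_i$, computed to within distance $1$. We let $M_t$ be the value of $\mathcal M_t$ at the resulting regret vectors, and set $X_t=X_{t-1}+M_t-M_t^2$. We call this procedure *steering*. Its guarantee is proved in Appendix A.2.

**Lemma 3.2.** *Let $L=\log((r+2N)T)$. If $\mathcal M_1,\dots,\mathcal M_t$ are $r$-bounded, then for every vector $\xi$,*
$$\sum_{j\le t}\big(\xi^\top M_j\xi-\|M_j\xi\|^2\big)\le L\|\xi\|^2 .\tag{3}$$
*Moreover, all the directions $w_i$ up to iteration $t$ have norm at most $re^L$.*

### 3.2 Learning the representation

Here we consider ordinary online convex optimization, with losses $f_t:\mathcal G\to[0,1]$ whose gradients lie in $\mathcal X$. We assume that $T$ is a power of two. For each power of two $\tau\le T$, let $\mathcal D_\tau$ be the partition of the iterations into intervals of length $\tau$. Let
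$$\mathrm{Reg}_I(g)=\sum_{t\in I}\big(f_t(g_t)-f_t(g)\big).$$

If $S$ is the sum of the regret vectors so far in an interval, then $\langle S,u(g)\rangle$ bounds the regret against $g$. The first-order change in its $q$-th power is a quadratic form in $u(g)^{\otimes q/2}$, so steering can control it. A discount within each interval absorbs the second-order terms. A separate block of the matrix keeps $\|S\|$ small.

**Algorithm.** We steer one learner, with $r=2(1+\log_2T)^2$ and $L$ as in Lemma 3.2. The matrix $\mathcal M_t(v)$ is block diagonal, with two kinds of blocks.

First, each interval $I\in\mathcal D_\tau$ with $\tau\ge L$ has its own block. It is zero for $t\notin I$, and for $t\in I$ it is
$$\theta\begin{pmatrix}0&v^\top\\ v&0\end{pmatrix},\qquad\theta=\tfrac12\sqrt{L/\tau}.\tag{4}$$

Second, each pair $(\tau,q)$ with $q=2p$ and $2\le q\le\min\{\tau,2\log_2T\}$ has one block, which is shared by all intervals of $\mathcal D_\tau$. Suppose $t$ is the $s$-th iteration of its interval in $\mathcal D_\tau$, and let $S$ be the sum of the $s-1$ earlier regret vectors in that interval. The block is
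$$\frac{\eta\rho^s}{2}\big(yz^\top+zy^\top\big),\qquad y=S^{\otimes p},\quad z=S^{\otimes(p-1)}\otimes v,\tag{5}$$
where
$$\rho=(1+q/\tau)^{-1},\qquad A=3\sqrt{L\tau},\qquad\eta=A^{-q}/2 .$$
The tensors are handled through their inner products and are never written out. We call this algorithm $\mathtt{alg}_G$, and prove the following in Appendix A.3.

**Theorem 3.3.** *For convex losses of width $B$, the algorithm $\mathtt{alg}_G$ is deterministic and efficient. For every $g\in\mathcal G$, every power of two $\tau\le T$ and every even $q\ge2$,*
$$\Big(\sum_{I\in\mathcal D_\tau}\mathrm{Reg}_I(g)_+^q\Big)^{1/q}\le C\sqrt\tau\,\Big(B\sqrt q\,(T/\tau)^{1/q}+\Lambda\log T\Big).$$

A strongly adaptive algorithm (Daniely et al., 2015) guarantees $\tilde O(\Lambda\sqrt\tau)$ on each interval, which would put the factor $(T/\tau)^{1/q}$ on $\Lambda$. In Theorem 3.3, the number of intervals interacts only with $B$.

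### 3.3 Adding the predictors

**Algorithm.** For each $h\in\mathcal H$ we run a copy of $\mathtt{alg}_G$ on the losses $\ell_t(\cdot,h)$, and we never restart it. Let $g_t^{(h)}$ be its proposal. We choose $h_t$ by multiplicative weights on the losses $\ell_t(g_t^{(h)},h)$, restarted in each task, and play $(g_t^{(h_t)},h_t)$.

To align the tasks with the intervals, let $\tau$ be the power of two in $(T/(2K),T/K]$. At the end of each task, we feed the copies zero losses until its length is a multiple of $\tau$. The horizon of the copies is the power of two $T'\in[2T,4T)$.

The regret is bounded by the following, which we prove in Appendix A.4.

**Theorem 3.4.** *For losses of width $B$, this algorithm is efficient, and simultaneously for all even $q\ge2$ its regret is*
$$O\Big(H^{1/q}\sqrt{KT}\,\Big(B\sqrt q+\frac{\Lambda\log T}{K^{1/q}}\Big)\Big).\tag{6}$$
*In particular, it is $O(B\sqrt q\,H^{1/q}\sqrt{KT})$ whenever $K\ge(\Lambda\log T)^q$.*

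Because Theorem 3.3 holds at all scales at once, it also applies when the tasks are not announced. We prove the following in Appendix A.5.

**Corollary 3.5.** *Suppose the losses have width $B$. Let $\Psi_q$ be the bound (6) for even $q\ge4$, and let $\Psi_2=O((\Lambda\sqrt{HT}+B\sqrt{KHT})\log T)$.*

*(a) If the starting times of the tasks are unknown, an efficient algorithm has regret $\min_q\Psi_q+O(\sqrt{KT\log(HT)})$.*

*(b) In ordinary online convex optimization, $\mathtt{alg}_G$ has regret at most $\min_q\Psi_q$ against every comparator sequence with $K$ constant segments and at most $H$ distinct points. It needs to know neither $K$ nor $H$.*

### 3.4 Computational lower bound

An *$m$-AND instance* on $n$ variables is a list of clauses. Each clause has $m$ distinct indices $i_1,\dots,i_m$ and $m$ signs $y_1,\dots,y_m$. It is satisfied by $g\in\{\pm1\}^n$ if $g_{i_j}=y_j$ for all $j$. The *value* of the instance is the largest fraction of clauses satisfied by one assignment. In a *random* instance, the clauses are independent and uniform.

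A distribution on $\{\pm1\}^m$ is *$t$-wise uniform* if every set of at most $t$ coordinates is uniformly distributed. Let $\omega_t(m)$ be the largest probability of the all-ones vector under such a distribution.

**Hypothesis 3.6.** *Fix $m\ge1$, $t\ge2$ and $\delta>0$, and consider instances with $N(n)\le n^{(t+1)/2-\delta}$ clauses. No randomized polynomial-time algorithm does both of the following for all large $n$: it accepts a random instance with probability at least $2/3$, and it rejects each instance of value at least $\omega_t(m)-\delta$ with probability at least $2/3$.*

This is a polynomial-density analogue of the hypotheses of Feige (2002) and Barak et al. (2013), and it is unproved. Kothari et al. (2017, Theorem 1.1) proved that at these densities, with high probability, sum-of-squares proofs of degree $n^{\Omega(1)}$ cannot certify a value below $\omega_t(m)-o(1)$. The threshold matches the algorithms of Allen et al. (2015). Feldman et al. (2015) proved corresponding bounds for statistical algorithms on planted instances.

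We compare the bounds in the following *polynomial regime*. The dimension $n$ grows, $\Lambda=\sqrt n$, and $H$ is fixed. There are $K=\lceil\Lambda^\alpha\rceil$ tasks, for a fixed rational $\alpha>0$. All tasks have the same length, which is either a constant or a fixed rational power of $n$, rounded up.

**Theorem 3.7.** *Assume Hypothesis 3.6. There are absolute constants $c_0,C_0>0$ with the following property. Let $q\ge2$ be even, $H\ge C_0^q$ and $\alpha<q+2$. In the polynomial regime, with $\mathcal G=[-1,1]^n$ and linear losses, every randomized polynomial-time algorithm has worst-case regret at least*
$$c_0\min\big\{T,\ \sqrt q\,H^{1/q}\sqrt{KT}\big\}$$
*for infinitely many $n$.*

The proof is in Appendices A.6 and A.7. Each task receives $H$ clauses, one for each predictor. Using a learner as a refuter follows Daniely et al. (2013), and the random grouping follows Awasthi et al. (2015). Together, Theorems 3.4 and 3.7 give the following, which we prove in Appendix A.8.

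**Corollary 3.8.** *Assume Hypothesis 3.6. Let $H\ge2$, suppose that $\alpha>2$ is not an even integer, and set*
$$\psi=\min\big\{\sqrt q\,H^{1/q}:\ q\text{ even},\ 2\le q<\alpha\big\}.$$
*In the polynomial regime, the optimal regret of polynomial-time algorithms for linear losses is*
$$\Theta\big(\min\{T,\ \psi\sqrt{KT}\}\big),$$
*with absolute constants. The upper bound holds for all large $n$, and the lower bound for infinitely many $n$.*

**Remark.** Without a limit on time, the optimal regret in this regime is $\Theta(\min\{T,\sqrt{KT\log H}\})$ for every $\alpha>2$. Thus tasks beyond the first $\Lambda^2$ do not improve the order of the statistical regret per task. They still help an efficient learner, whose regret per task drops when their number passes $\Lambda^4$, $\Lambda^6$, and so on.

## 4 General Convex Setting

A bounded convex loss can have width as large as $\Lambda$, because it can be steep near the boundary of $\mathcal G$. However, the lower bound $-1$ in (2) does not depend on the width, and we use this in two ways. In both, we keep one representation learner for each predictor and choose $h_t$ as in Subsection 3.3. Only the directions $w$ change.

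### 4.1 Sharing one matrix among the predictors

**Algorithm.** We steer the $H$ learners together, on the space $\mathbb R^{n+1}\oplus\mathbb R^{KH}$. Let $e_{k,h}$ be the basis vectors of the second summand. In task $k$ we use
$$\mathcal M_t\big((v_h)_h\big)=\eta\sum_h\big(v_he_{k,h}^\top+e_{k,h}v_h^\top\big),$$
where
$$\eta=\sqrt{\gamma_1\gamma_2},\qquad\gamma_1=\Lambda\sqrt{\frac LT},\qquad\gamma_2=\sqrt{\frac{LK}{bHT}},\qquad L=\log(4HT).$$

Compared with (6) for $q=2$, this removes $H$ from the cost of the representation and replaces $B$ by $\sqrt B$. We prove the following two results in Appendices B.1 and B.2.

**Theorem 4.1.** *For losses of width $B$, there is an efficient algorithm with regret*
$$O\Big(\big(\Lambda\sqrt T+\sqrt{BKHT}\big)\sqrt{\log(HT)}\Big).$$
*For arbitrary losses as in Section 2, the regret is therefore $\tilde O(\Lambda\sqrt T+\sqrt{\Lambda KHT})$.*

**Corollary 4.2.** *Suppose $\mathcal G=-\mathcal G$, with no assumption on the width.*

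*(a) An efficient algorithm has regret $\tilde O(\Lambda\sqrt T+(KH)^{1/3}T^{2/3})$.*

*(b) For $\varepsilon\in(0,1)$ and even $q\ge2$, an efficient algorithm has regret at most $\varepsilon T$ whenever $K\ge(\Lambda\log T)^q$ and $T/K\ge CqH^{2/q}/\varepsilon^4$.*

Under the conditions of Theorem 3.7, tasks of length at most $qH^{2/q}$ force regret $c_0T$. So for fixed $\varepsilon<c_0$, the task length in (b) has the optimal order under those conditions.

### 4.2 Arbitrary convex sets and long horizons

Without symmetry, we use the nonnegativity of the numbers $1+\langle v_t,u(g)\rangle$. A product of such numbers from distinct iterations is monotone in each factor. It can therefore only decrease when we replace the linearized regrets by the true ones, however steep the losses are.

**Algorithm.** Let $p=\lceil16\log(2H)/\varepsilon\rceil$ and $\tau=\lceil16p/\varepsilon\rceil$. We pad each task with zero losses to a multiple of $\tau$, and cut it into blocks of length $\tau$. Let $e=(1/(3\Lambda),0,\dots,0)$, so that $\langle e,u(g)\rangle=1$, and define
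$$F(c_1,\dots,c_\tau)=\binom\tau p^{-1}\sum_{s_1<\dots<s_p}c_{s_1}\otimes\dots\otimes c_{s_p}.$$
The $H$ learners run separately. Suppose $t$ is step $s$ of a block, and the learner's earlier regret vectors in that block are $v_1,\dots,v_{s-1}$. Define the linear map
$$\mathcal F_t(v)=F(e+v_1,\dots,e+v_{s-1},e+v,e,\dots,e)-F(e+v_1,\dots,e+v_{s-1},e,\dots,e).$$
Let $Y_{t-1}$ be the sum, over all earlier iterations, of these maps evaluated at their regret vectors. The learner applies Lemma 3.1 to the vector $w$ defined by $\langle w,v\rangle=4^{-p}\langle Y_{t-1},\mathcal F_t(v)\rangle$.

We prove the following in Appendix B.3.

**Theorem 4.3.** *Let $\mathcal G$ and the losses be as in Section 2, with no assumption on the width, and let $\varepsilon\in(0,1)$. If*
$$T/K\ge C\varepsilon^{-2}\log H\qquad\text{and}\qquad T\ge(2\Lambda)^{C\varepsilon^{-1}\log H},$$
*then this algorithm is efficient and has regret at most $\varepsilon T$.*

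**Remark.** For small $\varepsilon$, the first condition is necessary up to a constant for any algorithm (see Appendix A.8). Under Hypothesis 3.6, the exponent in the second must grow like $\log H$. To see this, fix $\varepsilon<c_0$, and take $H$ large and tasks of length $\lceil C\varepsilon^{-2}\log H\rceil$. Choose an even $q\in[\frac\kappa2\log H,\kappa\log H]$, with $\kappa=\kappa(\varepsilon)$ small. Then $H\ge C_0^q$, and $qH^{2/q}\ge\frac\kappa2\exp(2/\kappa)\log H$ exceeds the task length. By Theorem 3.7, the regret is at least $c_0T$ even with $\Lambda^q$ tasks.

We leave open whether the dependence on $B$ in Theorems 3.4 and 4.1 can be removed.

## A Proofs in Section 3

### A.1 Proof of Lemma 3.1

For $g'\in\mathcal G$, define the linear map
$$Q_{g'}x=\frac1{3D}\Big(\frac{\langle x,g'\rangle}{R},\,-x\Big).$$
Its norm is at most $\sqrt2/(3D)\le1/(2D)$, and $\langle Q_{g'}x,u(g)\rangle=\langle x,g'-g\rangle$.

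Let $J=1+\lceil\|w\|^2\rceil$, $\lambda=2D^2/J$ and $x_1=0$. We construct points $x_j$ with $\|x_j\|\le D$ and $\mathrm{wd}(x_j)\le2B$. Given $x_j$, let
$$g_j\in\arg\min_{g\in\mathcal G}\langle x_j,g\rangle,\qquad z_j=Q_{g_j}^\top w .$$
Then $\|z_j\|^2\le J/(4D^2)$.

We obtain $x_{j+1}$ by an approximate projection of the kind used by Garber and Kretzu (2022). First project $x_j+\lambda z_j$ onto the ball of radius $D$. While the current point $x'$ has width above $2B$, find $g,g'$ with $\langle x',g-g'\rangle>2B$ by linear optimization, and project onto the halfspace $\{x:\langle x,g-g'\rangle\le B\}$.

Each set that we project onto contains $\mathcal X$, and $0\in\mathcal X$. Hence no projection increases the distance to a point of $\mathcal X$. A halfspace projection moves the point by at least $B/R$, so it lowers the squared norm by at least $B^2/R^2$. The loop therefore ends after at most $\Lambda^2$ projections.

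For any $x\in\mathcal X$ we now have
$$\|x_{j+1}-x\|^2\le\|x_j-x\|^2-2\lambda\langle z_j,x-x_j\rangle+\lambda^2\|z_j\|^2 .$$
Summing over $j\le J$ gives
$$\sum_{j\le J}\langle z_j,x-x_j\rangle\le\frac{D^2}{2\lambda}+\frac{\lambda J^2}{8D^2}=\frac J2 .$$
We output
$$\hat g=\frac1J\sum_{j\le J}g_j,\qquad v(x)=\frac1J\sum_{j\le J}Q_{g_j}(x-x_j).$$
Then $\langle w,v(x)\rangle\le1/2$, and $\|v(x)\|\le1$ because $\|x-x_j\|\le2D$. Finally,
$$\langle v(x),u(g)\rangle=\langle x,\hat g-g\rangle+\frac1J\sum_{j\le J}\langle x_j,g-g_j\rangle .$$
The first term is at most $B$. The second lies in $[0,2B]$, by the choice of $g_j$ and the bound on $\mathrm{wd}(x_j)$. ∎

### A.2 Proof of Lemma 3.2

For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$, so $e^{M_j-M_j^2}\preceq I+M_j$. The Golden–Thompson inequality states that $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for symmetric $P,Q$. Hence
$$\operatorname{tr}e^{X_j}\le\operatorname{tr}e^{X_{j-1}}+\operatorname{tr}\big(e^{X_{j-1}}M_j\big)\le\operatorname{tr}e^{X_{j-1}}+2N .$$
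In the last step, each learner contributes at most $1$ by Lemma 3.1, and at most $1$ from the error in $w_i$.

Thus $\operatorname{tr}(e^{X_t}-I)\le2Nt$. The matrix $X_t$ has at most $rt$ nonzero eigenvalues, so their exponentials sum to at most $(r+2N)t$. It follows that $X_t\preceq LI$, which is (3).

The same bound at earlier times gives $\|e^{X_{j-1}}\|\le e^L$. On unit vectors, $\mathcal M_j$ has trace norm at most $r/2$. Hence $\|w_i\|\le re^L$. ∎

### A.3 Proof of Theorem 3.3

Note that $1\le L=O(\log T)$.

**The maps are $r$-bounded.** At any time, at most $(1+\log_2T)^2$ blocks are nonzero, and each has rank at most two. The blocks (4) have norm at most $1/2$. A block (5) has norm at most $\eta A^{q-1}\le1/2$, provided that $\|S\|\le A$.

We check this last condition by induction. Suppose the maps are $r$-bounded up to time $t$. Let $S\ne0$ be the sum of the regret vectors up to time $t$ in some $I\in\mathcal D_\tau$. If $\tau<L$, then $\|S\|\le\tau\le A$. Otherwise, apply (3) to $\xi=(1,S/\|S\|)$ in the block of $I$. This gives $2\theta\|S\|-2\theta^2\tau\le2L$, and so
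$$\|S\|\le\theta\tau+L/\theta=\tfrac52\sqrt{L\tau}\le A .$$
Hence $\mathcal M_{t+1}$ is $r$-bounded as well.

**The first-order terms.** Fix $g$, and a pair $(\tau,q)$ with $q=2p\le\min\{\tau,2\log_2T\}$. Write
$$u=u(g),\qquad U=u^{\otimes p},\qquad Z=3b\sqrt{q\tau}.$$
At iteration $t$, let $s$ and $S$ be as in (5), and let $M$ be the block (5) evaluated at the regret vector $v_t$. Put $\sigma=\langle S,u\rangle$ and $a=\langle v_t,u\rangle$. By (2), $|a|\le b$. We have
$$U^\top MU=\eta\rho^s\sigma^{q-1}a,\qquad MU=\frac{\eta\rho^s}2\big(\sigma^{p-1}a\,y+\sigma^pz\big).$$
Using $\|y\|^2\le A^q$, $\|z\|^2\le A^{q-2}$, $\eta A^q=1/2$ and $A^2\ge\tau$, we get
$$\|MU\|^2\le\frac{\eta\rho^s}4\Big(\sigma^{q-2}b^2+\frac{\sigma^q}\tau\Big)\le\frac{\eta\rho^s}{4\tau}\big(2\sigma^q+Z^q\big).$$
The last step uses $\sigma^{q-2}b^2\tau\le\sigma^{q-2}Z^2\le\sigma^q+Z^q$. We now apply (3) to $\xi=U$ in this block, and divide by $\eta$:
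$$\sum_{t\le T}\rho^s\Big(\sigma^{q-1}a-\frac{\sigma^q}{2\tau}\Big)\le\frac T{4\tau}Z^q+2L(5\Lambda A)^q .\tag{7}$$

**The second-order terms.** By Taylor's theorem,
$$(\sigma+a)^q\le\sigma^q+q\sigma^{q-1}a+\frac{q^2b^2}2(|\sigma|+b)^{q-2}.$$
We bound the last term in two cases.

- Suppose $|\sigma|\ge2b\sqrt{q\tau}$. Since $q\le\tau$, we have $b\le|\sigma|/(2q)$, and so $(|\sigma|+b)^{q-2}\le\sqrt e\,\sigma^{q-2}$. Also $b^2\le\sigma^2/(4q\tau)$. The last term is therefore at most $q\sigma^q/(2\tau)$.
- Otherwise $|\sigma|+b\le Z$, and the last term is at most $qZ^q/(18\tau)$.

In both cases,
$$(\sigma+a)^q\le\rho^{-1}\sigma^q+q\Big(\sigma^{q-1}a-\frac{\sigma^q}{2\tau}\Big)+\frac q{18\tau}Z^q .$$
After multiplication by $\rho^s$, this inequality telescopes within each interval. Let $\sigma_I=\sum_{t\in I}\langle v_t,u\rangle$. Using $\rho^\tau\ge e^{-q}$ and (7), we obtain
$$\sum_{I\in\mathcal D_\tau}\sigma_I^q\le qe^q\Big(\frac T\tau Z^q+2L(5\Lambda A)^q\Big).$$
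By (2), $\mathrm{Reg}_I(g)_+\le|\sigma_I|$. Taking $q$-th roots, with $q^{1/q}\le2$ and $(2L)^{1/q}\le\sqrt{2L}$, gives the claimed bound.

**Other values of $q$.** If $q>\tau$, then $\mathrm{Reg}_I(g)\le\tau\le\sqrt{q\tau}$ and the bound is immediate. This covers all even $q\le\bar q=2\log_2T$. For $q>\bar q$, the $\ell_q$ norm is at most the $\ell_{\bar q}$ norm, and $(T/\tau)^{1/\bar q}\le2$. So the bound follows from the one for $\bar q$.

**Running time.** By Lemma 3.2, $\|w\|\le\mathrm{poly}(T)$, so each call to Lemma 3.1 takes polynomial time. It remains to compute $w$. The blocks (4) have size $n+2$. A block (5) contributes $\eta\rho^sz^\top e^Xy$, where $X$ is that block of $X_{t-1}$ and $v$ ranges over the coordinate vectors.

We can write $X=V\Gamma V^\top$, where the at most $2T$ columns of $V$ are the earlier tensors $y$ and $z$. The entries of $\Gamma$ are determined by their inner products. Each inner product of two such tensors is a product of $p$ inner products in $\mathbb R^{n+1}$. For $j\ge1$,
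$$z^\top X^jy=(V^\top z)^\top\,\Gamma\,(V^\top V\,\Gamma)^{j-1}\,(V^\top y).$$
Since $\|X\|\le T$ and $\eta\|y\|\|z\|\le1/2$, the first $O(T+\log n)$ terms of the exponential series give $w$ to within distance $1$. ∎

### A.4 Proof of Theorem 3.4

Fix a comparator $(g,h_1^*,\dots,h_K^*)$. In a task of length $T_k$, multiplicative weights with a decreasing learning rate has regret $O(\sqrt{T_k\log H})$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3). By Cauchy–Schwarz, the regret (1) against this comparator is at most
$$O\big(\sqrt{KT\log H}\big)+\sum_t\Big(\ell_t\big(g_t^{(h^*_{k(t)})},h^*_{k(t)}\big)-\ell_t\big(g,h^*_{k(t)}\big)\Big).\tag{8}$$
The first term is within (6), because $\log H\le qH^{2/q}$.

After padding, there are at most $T+K\tau\le T'$ iterations. The partition $\mathcal D_\tau$ has $T'/\tau\le8K$ intervals, and each meets at most one task. Let $h(I)$ be the comparator's predictor on $I$, chosen arbitrarily if $I$ meets no task. Let $\mathrm{Reg}^{(h)}$ denote the regret of copy $h$. The padded steps have zero regret, so the sum in (8) equals $\sum_I\mathrm{Reg}_I^{(h(I))}(g)$. By Hölder's inequality and Theorem 3.3, this is at most
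$$(8K)^{1-1/q}\Big(\sum_h\sum_I\mathrm{Reg}_I^{(h)}(g)_+^q\Big)^{1/q}\le CH^{1/q}\sqrt\tau\,\big(B\sqrt q\,K+\Lambda K^{1-1/q}\log T\big).$$
Since $K\sqrt\tau\le\sqrt{KT}$, we obtain (6). ∎

### A.5 Proof of Corollary 3.5

We pad only at the very end, to make the horizon a power of two. For (a), we choose $h_t$ by the fixed-share algorithm (Herbster and Warmuth, 1998). It has regret $O(\sqrt{KT\log(HT)})$ against any sequence of experts with $K$ segments, so it remains to bound the sum in (8).

In both (a) and (b), we now have $K$ segments with labels from a set of size $H$. In (a) a label specifies a copy of $\mathtt{alg}_G$, and in (b) it specifies a comparator. Theorem 3.3 applies to each label.

Let $\tau$ be the power of two in $(T/(2K),T/K]$. Split each segment into maximal dyadic intervals of length at most $\tau$. A segment uses at most two intervals of each length below $\tau$, and at most $T/\tau\le2K$ intervals of length $\tau$ are used in total. As in Appendix A.4, the intervals of length $\tau'$ contribute at most
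$$CK^{1-1/q}H^{1/q}\sqrt{\tau'}\,\big(B\sqrt q\,(T/\tau')^{1/q}+\Lambda\log T\big).$$
We sum over the powers of two $\tau'\le\tau$. For $q\ge4$, both terms grow at least as fast as $(\tau')^{1/4}$, so the sum is at most a constant times its last term. This gives (6). For $q=2$, the first term does not depend on $\tau'$ and gains a factor $O(\log T)$. This gives $\Psi_2$. ∎

### A.6 A distribution with limited independence

Sharper estimates of $\omega_t(m)$ are due to Peled et al. (2011). We include a short proof of the bound that we need.

**Lemma A.1.** *For even $q\ge2$ and an integer $\Delta\ge8$, we have $\omega_{q+1}(q\Delta^2)\ge4(e^{19}\Delta)^{-q}$.*

*Proof.* Let $m=q\Delta^2$, and let $\pi$ be the binomial distribution with parameters $m$ and $1/2$. An exchangeable distribution on $\{\pm1\}^m$ is $q$-wise uniform if its number of ones has the same first $q$ moments as $\pi$. By linear programming duality, the largest mass at $m$ under these constraints is
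$$\min\big\{\mathbb E_\pi P:\ \deg P\le q,\ \ P\ge0\text{ on }\{0,\dots,m\},\ \ P(m)\ge1\big\}.$$

Fix a feasible $P$. Consider the distinct nodes
$$x_{i,j}=m/2+j+i\Delta,\qquad0\le i\le q,\quad0\le j<\Delta .$$
Their offsets $d$ from $m/2$ satisfy $d\le2q\Delta\le m/4$. Hence
$$\pi(m/2+d)=\pi(m/2)\prod_{l=1}^d\Big(1-\frac d{m/2+l}\Big)\ge\frac{e^{-4d^2/m}}{2\sqrt m}\ge\frac{e^{-16q}}{2\sqrt q\,\Delta}.$$
For each fixed $j$, Lagrange interpolation at $x_{0,j},\dots,x_{q,j}$ gives
$$1\le P(m)\le\sum_iP(x_{i,j})\frac{(m/2)^q}{\Delta^q\,i!\,(q-i)!}\le\frac{m^q}{\Delta^qq!}\sum_iP(x_{i,j})\le(e\Delta)^q\sum_iP(x_{i,j}).$$
Summing over $j$, we get $\mathbb E_\pi P\ge(e^{17}\Delta)^{-q}/(2\sqrt q)$.

Finally, multiply the whole vector by an independent uniform sign. Products of an odd number of coordinates then have mean zero, and products of an even number are unchanged. So the new distribution is $(q+1)$-wise uniform. It keeps at least half of the mass at the all-ones vector, and $e^{2q}\ge16\sqrt q$ completes the proof. ∎

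### A.7 Proof of Theorem 3.7

Let $\tau=T/K$ be the task length. Set
$$C_0=8e^{19},\qquad\Delta=\lfloor e^{-19}H^{1/q}\rfloor\ge8,\qquad m=\min\{\tau,q\Delta^2\}.$$
For large $n$, the number $m$ is a constant. By Lemma A.1 and taking marginals, $\omega_{q+1}(m)\ge4/H$. Since $\alpha<q+2$, there is a fixed $\delta\in(0,1/H]$ with $KH\le n^{(q+2)/2-\delta}$ for large $n$.

Let $r=\lfloor\tau/m\rfloor$, so that $mr\ge\tau/2$. Let $\epsilon$ be the power of two in $(1/(8\sqrt r),1/(4\sqrt r)]$, and put $W=\epsilon Kmr$. Suppose that a polynomial-time learner has regret at most $W/10$ on every sequence of linear losses, for all large $n$. We use it to distinguish random instances with $KH$ clauses from instances of value at least $3/H$. This contradicts Hypothesis 3.6 with $t=q+1$.

**The losses.** Permute the clauses at random and index them by pairs $(k,h)$. Write $i_{k,h,j}$ and $y_{k,h,j}$ for their indices and signs. Task $k$ has $m$ phases of $r$ steps, and its remaining steps have constant loss $1/2$. In each step of phase $j$, draw a fresh sign $\zeta$ of mean $\epsilon$, common to all predictors, and use the loss
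$$\ell(g,h)=\tfrac12\big(1-\zeta\,y_{k,h,j}\,g_{i_{k,h,j}}\big).$$
These losses have $D=1/2$, and $R=2\sqrt n$, so $\Lambda=\sqrt n$. We call $1-2\ell$ the *gain*. Let $\Gamma(\mathcal I)$ be the expected total gain of the learner, given the instance $\mathcal I$.

**Instances of high value.** Suppose $g^*$ satisfies at least a $3/H$ fraction of the clauses. A given task receives none of these clauses with probability at most $(1-3/H)^H<0.05$. Let the comparator use $g^*$, together with a satisfied clause whenever the task has one. Its expected gain in a task is $\epsilon mr$ in that case, and at least $-\epsilon mr$ otherwise. So its expected total gain is at least $0.9W$, and the regret bound gives $\Gamma(\mathcal I)\ge0.7W$.

**Random instances.** Consider phase $j$ of task $k$. Put $\beta=y_{k,1,j}$ and $y'_h=\beta y_{k,h,j}$. We condition on all indices, the learner's coins, the signs and noise of earlier phases, and $y'$. The sign $\beta$ remains uniform.

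The only new information in step $s$ of the phase is $o_s=\beta\zeta_s$. The learner's gain in that step is $o_s\phi_s$, where $\phi_s\in[-1,1]$ depends on $o_1,\dots,o_{s-1}$. Let $P_\pm$ be the law of $(o_1,\dots,o_r)$ given $\beta=\pm1$, and let $P_0$ be uniform. Bounding the $L_1$ distance by the square root of the $\chi^2$ divergence, we get
$$\mathbb E[o_s\phi_s]=\epsilon\,\mathbb E[\beta\phi_s]\le\frac\epsilon2\|P_+-P_-\|_1\le\epsilon\|P_+-P_0\|_1\le\epsilon\sqrt{(1+\epsilon^2)^r-1}\le0.3\epsilon .$$
The gain of the whole phase is
$$\sum_s(o_s-\epsilon\beta)\phi_s+\epsilon\beta\sum_s\phi_s .$$
Given $\beta$, the first sum is a martingale. So the conditional second moment of this gain is at most $2r+2\epsilon^2r^2\le3r$.

Subtracting the conditional mean in each phase, the total gain is at most $0.3W+\Xi$, where $\Xi$ is a sum of martingale differences with $\mathbb E\,\Xi^2\le3Kmr$. By Jensen's inequality,
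$$\mathbb E_{\mathcal I}\big(\Gamma(\mathcal I)-0.3W\big)_+\le\sqrt{3Kmr}\le\frac{14W}{\sqrt{Km}}=o(W).$$
Hence $\Gamma(\mathcal I)\le0.4W$ with probability $1-o(1)$.

**The test.** The total gain lies in $[-T,T]$, and $W\ge1/8$. So $O(T^2)$ independent simulations estimate $\Gamma(\mathcal I)$ to within $0.1W$, with probability at least $0.9$. We accept if the estimate is below $0.55W$. This test runs in polynomial time and contradicts the hypothesis.

Therefore, for infinitely many $n$, the worst-case regret exceeds
$$\frac W{10}\ge\frac{Km\sqrt r}{80}\ge\frac{\sqrt{mKT}}{120}.$$
Since $m\ge\min\{\tau,\,e^{-38}qH^{2/q}/4\}$, the theorem follows. ∎

### A.8 Proof of Corollary 3.8

Linear losses have $B=1$. For each even $q<\alpha$, we have $\Lambda K^{-1/q}\log T\to0$ in the polynomial regime. The upper bound follows from Theorem 3.4 and the trivial bound $T$.

For the lower bound, let $q$ be the largest even integer below $\alpha$, so that $\alpha<q+2$. If $H\ge C_0^q$, we apply Theorem 3.7.

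Otherwise, let $q'=\min\{q,2\lceil\log H\rceil\}$. Then $H^{1/q'}\le C_0$, so $\psi=O(\sqrt{\log H})$, and the standard lower bound for experts suffices. We recall its proof. Divide each task into $m=\min\{\tau,\lfloor\log_2H\rfloor\}$ phases of $r=\lfloor\tau/m\rfloor$ steps, with loss $1/2$ on the remaining steps. Assign sign patterns $y_h\in\{\pm1\}^m$ to the predictors so that every pattern occurs. In phase $j$, use the loss $(1-\zeta y_{h,j})/2$ with fresh uniform signs $\zeta$.

Every learner has expected gain zero. By Khintchine's inequality, the best predictor has expected gain at least $m\sqrt{r/2}$ in each task. So every algorithm has regret $\Omega(\min\{T,\sqrt{KT\log H}\})$. ∎

## B Proofs in Section 4

### B.1 Proof of Theorem 4.1

We may assume that $\gamma_1\le1/2$ and $bH\gamma_2=\sqrt{LbKH/T}\le1/2$, since otherwise the claimed bound is $\Omega(T)$. On vectors of norm at most one, $\mathcal M_t$ then has norm at most $\eta\sqrt H\le1/2$ and rank at most $2H$. So Lemma 3.2 applies with $N=H$ and $r=2H$. The matrices have polynomial size, so the algorithm is efficient.

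Fix a comparator. Let $a_{t,h}=\langle v_{t,h},u(g)\rangle$, where $v_{t,h}$ is the regret vector of learner $h$, and put
$$\Sigma^*=\sum_ta_{t,h^*_{k(t)}},\qquad\Sigma=\sum_{t,h}a_{t,h}.$$
By (2) and (8), it suffices to bound $\Sigma^*$.

Let $\beta=\sqrt{\gamma_1/\gamma_2}$, so that $\eta\beta=\gamma_1$. Let $\kappa=\gamma_2(b-1)/2$, so that $0\le\kappa\le1/H$. We take $\xi=(u(g),y)$ with
$$y_{k,h}=\beta\big(\mathbf 1[h=h_k^*]+\kappa\big).$$
For every $k$ we have $\sum_hy_{k,h}\le2\beta$, and hence $\|y\|^2\le4\beta^2K$. In task $k$,
$$\xi^\top M_t\xi=2\eta\sum_hy_{k,h}a_{t,h},$$
$$\|M_t\xi\|^2=\eta^2\sum_ha_{t,h}^2+\eta^2\Big\|\sum_hy_{k,h}v_{t,h}\Big\|^2\le\eta^2\sum_ha_{t,h}^2+4\gamma_1^2 .$$
Thus (3) gives
$$2\gamma_1(\Sigma^*+\kappa\Sigma)\le\eta^2\sum_{t,h}a_{t,h}^2+4\gamma_1^2T+L\big(25\Lambda^2+4\beta^2K\big).$$

By (2), each $a=a_{t,h}$ satisfies $(a+1)(b-a)\ge0$. Hence
$$\sum_{t,h}a_{t,h}^2\le(b-1)\Sigma+bHT .$$
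Since $\eta^2(b-1)=2\gamma_1\kappa$, the terms containing $\Sigma$ cancel. We conclude that
$$\Sigma^*\le\frac{\gamma_2bHT}2+2\gamma_1T+\frac{25L\Lambda^2}{2\gamma_1}+\frac{2LK}{\gamma_2}\le15\Lambda\sqrt{LT}+3\sqrt{LbKHT}.\qquad∎$$

### B.2 Proof of Corollary 4.2

For $\delta\in(0,1)$, we play on the smaller set $(1-\delta)\mathcal G$. Let $f=\ell_t(\cdot,h)$. For $g\in(1-\delta)\mathcal G$ and $g'\in\mathcal G$, the point $g+\delta g'$ lies in $\mathcal G$. Hence
$$\delta\langle\nabla f(g),g'\rangle\le f(g+\delta g')-f(g)\le1 .$$
Since $\mathcal G=-\mathcal G$, the losses have width $2/\delta$ on the smaller set. Also $f((1-\delta)g)\le f(g)+\delta$ for every $g\in\mathcal G$, so shrinking adds at most $\delta T$ to the regret.

For (a), apply Theorem 4.1 with $\delta=(KH/T)^{1/3}$. The claim is trivial if $KH\ge T$.

For (b), apply Theorem 3.4 with $\delta=\varepsilon/2$. The regret is at most
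$$\varepsilon T/2+O\big(\varepsilon^{-1}\sqrt q\,H^{1/q}\sqrt{KT}\big),$$
which is at most $\varepsilon T$ under the stated condition. ∎

### B.3 Proof of Theorem 4.3

Let $N$ be the number of blocks. The first condition gives $K\tau\le T$, so $T\le N\tau\le2T$. Since $\tau\le p^2$, the second condition gives $T\ge3\tau^2(10\Lambda)^{2p}$ for a large enough $C$. Hence
$$N\ge3\tau(10\Lambda)^{2p}.\tag{9}$$

Consider one learner. All arguments of $F$ have norm at most $2$, so $\|\mathcal F_t(v)\|\le2^p\|v\|$. By Lemma 3.1, $\langle Y_{t-1},\mathcal F_t(v_t)\rangle\le4^p$. Therefore
$$\|Y_t\|^2\le\|Y_{t-1}\|^2+3\cdot4^p,\qquad\text{and so}\qquad\|Y_t\|\le2^p\sqrt{3t}.$$

For a block $I$ with regret vectors $v_1,\dots,v_\tau$, write $F_I=F(e+v_1,\dots,e+v_\tau)$. The increments of $Y$ in this block sum to $F_I-e^{\otimes p}$. Fix $g$ and let $U=u(g)^{\otimes p}$. Then $\langle e^{\otimes p},U\rangle=1$ and $\|U\|\le(5\Lambda)^p$. By (9),
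$$\sum_I\langle F_I,U\rangle\le N+(10\Lambda)^p\sqrt{3N\tau}\le2N .\tag{10}$$

Let $z_s\in[0,2]$ be one plus the learner's true regret against $g$ in step $s$ of $I$. The mean of these numbers is $\bar z_I=1+\mathrm{Reg}_I(g)/\tau$. By (2), $z_s\le\langle e+v_s,u(g)\rangle$. So $\langle F_I,U\rangle$ is at least the expected product of $p$ of the numbers $z_s$, drawn without replacement.

Whatever the earlier draws are, the next draw has conditional mean at least $(\bar z_I-2p/\tau)_+$. It follows that
$$\langle F_I,U\rangle\ge(\bar z_I-2p/\tau)_+^p .$$

We now sum (10) over the $H$ learners. In each block we keep only the term of the comparator's predictor $h(I)$, since the other terms are nonnegative. Jensen's inequality gives
$$\frac1N\sum_I\bar z_I^{(h(I))}\le\frac{2p}\tau+(2H)^{1/p}\le\frac\varepsilon8+\exp(\varepsilon/16)\le1+\frac\varepsilon4 .$$
So the sum in (8) is at most $N\tau\varepsilon/4\le\varepsilon T/2$. By the first condition, the other term of (8) is also at most $\varepsilon T/2$.

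It remains to check the running time. We have $p,\tau\le T$ and $\|w\|\le\sqrt{6T}$. Each coordinate of $w$ is a linear combination of $O(T)$ inner products of the form
$$\langle F(c),F(c')\rangle=\binom\tau p^{-2}\sum_{s_1<\dots<s_p}\ \sum_{s'_1<\dots<s'_p}\ \prod_{i=1}^p\langle c_{s_i},c'_{s'_i}\rangle .$$
The double sum equals $G_p(\tau,\tau)$, where $G_0\equiv1$ and
$$G_i(s,s')=\sum_{1\le j\le s}\ \sum_{1\le j'\le s'}\langle c_j,c'_{j'}\rangle\,G_{i-1}(j-1,j'-1).$$
This recursion takes polynomial time. ∎
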